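# THE OPTIMAL PARTITION FROM SEPARATED RIM DATA IN NEARLY LINEAR COMMUNICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** One agent knows the right-hand sides of an $m\times n$ linear program, another knows its costs, and both know its matrix. We prove that if the matrix is rational, with encoding length $L$, the agents can determine the optimal partition by a deterministic exchange of $O((m+n)\log L)$ bits. The right-hand sides and costs may be arbitrary real numbers, and local computation is unrestricted. For $m=n$ the bound is optimal in the worst case to within the factor $\log L$, whereas general methods give a quadratic bound. When the rim data are also rational, with encoding length at most $L$, the same geometry gives a randomized search that finds the partition with $O((m+n)\log^3L)$ linear comparisons. Interaction is necessary: for each $q\le\sqrt n$ there is an $n\times n$ matrix for which protocols with $q$ messages need $\Omega(n^2/(q^3\log n))$ bits.

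**Key words.** Linear programming, sensitivity analysis, optimal partition, decoupling principle, communication complexity, linear decision trees.

## 1. Introduction.

Let $A$ be an $m\times n$ matrix, and let the *rim data* $r=(b,c)$ define the dual pair

$$P: Min\{cx : x\ge0,\ Ax\ge b\}\qquad\qquad D: Max\{\pi b:\pi\ge0,\ \pi A\le c\}.$$

Greenberg [9] studied how the optimal partition responds when $b$ and $c$ move together. His *decoupling principle* rests on the fact that a proposed partition is optimal exactly when $b$ passes one test and $c$ passes another. Thus a partition can be *checked* by two agents who never see each other's data, such as an office that knows the demands of an economy and one that knows its costs.

Our subject is how much coupling is needed to *find* the partition. We ask the following.

- How many bits must the two agents exchange, and how does this depend on the precision of their data?
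- How many linear comparisons locate a rim vector among the regions where the partition is constant?
- Can each agent solve a problem of its own, such as a differential linear program, and report a short summary?

Put $N=m+n$. Two general methods answer the first question with $O(N^2)$ bits. One agent can name the face containing $b$ in the arrangement of all hyperplanes spanned by columns of $[A\ \ {-I}]$. Alternatively, since the partitions divide the solvable inputs into at most $2^N$ product sets, the protocol of Aho, Ullman and Yannakakis [1] applies. The product structure cannot give much more by itself, because some divisions into product sets do need a nearly quadratic exchange [3, 8]. Sending the data to sufficient precision is no remedy, since the optimal partition can depend on exponentially small differences. Work on distributed optimization [6, 20, 21] treats other ways of dividing the input, and its general bounds grow at least linearly with the number of digits involved. For the second question, point location methods [15, 11] give $N^2$ comparisons, up to lower order factors.

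We show that the answer to the first two questions is nearly linear. If $A$ is rational with encoding length $L$, then $O(N\log L)$ bits suffice for all real rim data (theorem 3.4). If the rim data are rational too, with encoding length at most $L$, then $O(N\log^3L)$ randomized comparisons suffice (theorem 4.1). We know of no earlier subquadratic bound for general rational matrices in either model. The answer to the third question is negative in the worst case (theorem 5.2). Our upper bounds count bits and comparisons only. The computations that choose them may take exponential time.

The idea is that an optimal solution, written in floating point with $O(\log L)$ bits per entry, contains everything that needs to be learned. Neither agent knows this description. Nevertheless, as long as the partition is in doubt, one of them can be asked an informative question whose answer the description nearly determines.

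Section 2 sets up the terms and removes the dependence on the precision of the rim data. Section 3 proves the main theorem, section 4 relates it to search trees for parametric programs, and section 5 shows why the agents must interact.

## 2. Terms and Concepts.

Write $s=Ax-b$ for the surplus variables and $d=c-\pi A$ for the reduced costs. Collect the variables into $v=(x,s)$ and $w=(d,\pi)$, both in $R^N$, and define the linear maps

$$\beta(v)=Ax-s,\qquad \gamma(w)=d+\pi A .$$

Primal feasibility means $v\ge0$ and $\beta(v)=b$. Dual feasibility means $w\ge0$ and $\gamma(w)=c$. The two kernels are orthogonal:

$$\beta(v)=0\ \text{ and }\ \gamma(w)=0\quad\Longrightarrow\quad v\cdot w=-\pi Ax+\pi Ax=0. \tag{2.1}$$

Let $\sigma(v)=\{j:v_j>0\}$. A *pair* is a nonnegative $(v,w)$ for which $\sigma(v)$ and $\sigma(w)$ partition $\{1,\dots,N\}$. Its *rim* is $(\beta(v),\gamma(w))$, and it is a strictly complementary solution for that rim. We call $r$ *solvable* if $P$ and $D$ are both feasible. Every solvable $r$ is the rim of some pair [7], and all such pairs have the same $\sigma(v)$. We identify the *optimal partition* with this set.

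For $S\subseteq\{1,\dots,N\}$, with complement $\bar S$, define

$$\mathcal P(S)=\{\beta(v): v\ge0,\ \sigma(v)=S\},\qquad \mathcal D(S)=\{\gamma(w): w\ge0,\ \sigma(w)=\bar S\}.$$

In this notation, the decoupling principle says that

$$S\text{ is the optimal partition for }(b,c)\iff b\in\mathcal P(S)\text{ and }c\in\mathcal D(S). \tag{2.2}$$

The *primal agent* knows $A$ and $b$, and the *dual agent* knows $A$ and $c$. In a *protocol*, each bit sent is a function of the sender's data and the earlier bits. The cost is the worst-case number of bits, and the protocol may depend on $A$. A *message* is a maximal run of bits from one agent. See [12] for background. Logarithms have base 2.

For a positive integer $\Lambda$, let $\mathcal Z_\Lambda$ be the set of pairs whose nonzero entries all lie in $[2^{-\Lambda},2^\Lambda)$. The rims of these pairs are called *$\Lambda$-bounded*.

The *sign vector* of $b$ lists the signs of the entries of $B^{-1}b$ for all bases $B$ of $[A\ \ {-I}]$. The sign vector of $c$ is defined in the same way from $[I\ \ A^T]$. The next lemma lets each agent replace real data by short rational data, in the spirit of Frank and Tardos [5].

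**LEMMA 2.1.** *Suppose $A$ is rational with encoding length $L\ge N$.*

*(1) Right-hand sides with the same sign vector belong to the same sets $\mathcal P(S)$. Costs with the same sign vector belong to the same sets $\mathcal D(S)$.*

*(2) Every sign vector that occurs is attained by a rational vector of encoding length $L^{O(1)}$.*

*(3) A solvable rational rim of encoding length $L^{O(1)}$ is $\Lambda$-bounded for some $\Lambda=L^{O(1)}$.*

*Proof.* We argue for $b$; the dual side is symmetric.

(1) The sign vector determines the feasible bases of $\{v\ge0:\beta(v)=b\}$ and the supports of their basic solutions. The extreme rays do not depend on $b$. The supports of feasible points are exactly the unions of the supports of one or more vertices and any number of extreme rays.

(2) Consider the system in $y$ that requires each $(B^{-1}y)_i$ to be $\ge1$, $=0$ or $\le-1$, according to the sign of $(B^{-1}b)_i$. A positive multiple of $b$ satisfies it. Each constraint has encoding length $L^{O(1)}$, so there is a solution of encoding length $L^{O(1)}$, regardless of the number of constraints [18, Chapter 10].

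(3) Let $S$ be the optimal partition. Maximize $t\in[0,1]$ subject to $\beta(v)=b$, $v_j\ge t$ for $j\in S$, and $v_j=0$ otherwise. The maximum is positive, and it is attained at a point of encoding length $L^{O(1)}$. Obtain $w$ in the same way. □

## 3. The Optimal Partition from Separated Data.

Let $Z$ be a nonempty subset of $\mathcal Z_\Lambda$, regarded as the pairs that have not yet been ruled out. Its *envelope* $(U,V)$ and its *gap* are

$$U_j=Sup\{v_j:(v,w)\in Z\},\qquad V_j=Sup\{w_j:(v,w)\in Z\},\qquad gap(Z)=U\cdot V.$$

The gap is zero exactly when all pairs in $Z$ have the same partition. Otherwise it lies between $4^{-\Lambda}$ and $N4^\Lambda$. Coordinatewise maxima of this kind also define the max central path of Allamigeon et al. [2].

We use the envelope to choose coordinates for the rim. Let $M_j$ be column $j$ of $[A\ \ {-I}]$. Among the vectors $U_jM_j$, choose a basis of their span having maximum volume, say $\{U_iM_i:i\in I\}$. (This is a barycentric spanner in the sense of [4].) Choose linear functions $\varphi_i$ on $R^m$ such that

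$$y=\sum_{i\in I}\varphi_i(y)\,U_iM_i\qquad\text{for all $y$ in the span.}$$

Maximality and Cramer's rule give $|\varphi_i(U_jM_j)|\le1$ for all $i$ and $j$. Therefore, for every $u\in R^N$ that vanishes outside $\sigma(U)$,

$$|\varphi_i(\beta(u))|\le\sum_{j\in\sigma(U)}|u_j|/U_j. \tag{3.1}$$

Apply the same construction to $V$ and $\gamma$. The resulting functions, at most $N$ in all, are the *readings* of $Z$. Each is a linear function of $b$ alone or of $c$ alone. The value of a reading at a pair means its value at the rim of that pair.

The first lemma says that the readings need only be known to low precision. Its proof uses the orthogonality relation that underlies partition identification in interior point methods [10].

**LEMMA 3.1.** *Let $Z'$ be a nonempty subset of $Z$ on which every reading of $Z$ varies by at most $\delta\le1$. Then*

$$gap(Z')\le 3N\delta\;gap(Z).$$

*In particular, if $gap(Z)>0$, the supremum and infimum over $Z$ of some reading of $Z$ differ by at least $1/(3N)$.*

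*Proof.* Take $(v,w)$ and $(v',w')$ in $Z'$, and put $\Delta v=v-v'$ and $\Delta w=w-w'$. Then $|\Delta v_j|\le U_j$ and $|\Delta w_j|\le V_j$.

Define $e_i=\varphi_i(\beta(\Delta v))U_i$ for $i\in I$, and $e_i=0$ otherwise. Then $\beta(e)=\beta(\Delta v)$ and $|e_j|\le\delta U_j$ for all $j$. Likewise, there is $f$ with $\gamma(f)=\gamma(\Delta w)$ and $|f_j|\le\delta V_j$. By (2.1),

$$(\Delta v-e)\cdot(\Delta w-f)=0.$$

Since $v\cdot w=v'\cdot w'=0$, this gives

$$v\cdot w'+v'\cdot w=-\Delta v\cdot\Delta w=-\Delta v\cdot f-e\cdot\Delta w+e\cdot f\le(2\delta+\delta^2)\,U\cdot V.$$

All terms on the left are nonnegative, so $v_jw'_j\le3\delta\,gap(Z)$ for each $j$. Take the supremum over the two pairs independently, and sum over $j$. This proves the inequality. The last assertion follows by taking $Z'=Z$. □

We now group the pairs by their floating point descriptions. Given a precision $p$, divide each interval $[2^k,2^{k+1})$, for $-\Lambda\le k<\Lambda$, into $2^p$ equal half-open intervals. A *cell* consists of the pairs with a given partition and a given interval for each of their $N$ nonzero entries. The number of cells is

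$$G=(4\Lambda\,2^p)^N.$$

Put $\varepsilon=N2^{-p}$. The second lemma says that a cell nearly determines every reading, no matter how small the envelope has become.

**LEMMA 3.2.** *If two pairs in $Z$ lie in the same cell, each reading of $Z$ differs between them by at most $\varepsilon$.*

*Proof.* The pairs satisfy $|v_j-v'_j|\le2^{-p}v_j\le2^{-p}U_j$, and similarly for $w$. Apply (3.1) and its dual counterpart. □

A *decoupled tree* is a finite binary tree in which each internal node carries a test $\varphi(b)\le t$ or $\varphi(c)\le t$, with $\varphi$ linear, and each leaf carries a partition.

**THEOREM 3.3 (DECOUPLED TREE).** *For every real matrix $A$ and every $\Lambda$, there is a decoupled tree with $2^{O(N\log(N\Lambda))}$ leaves that gives the optimal partition for every $\Lambda$-bounded rim.*

*Proof.* Put $K=N(p+2\Lambda)$, so that $2^K\ge G$. Choose $p=O(\log(N\Lambda))$ large enough that

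$$(4K+2)\,\varepsilon\le 1/(3N).$$

This is possible because $K$ is linear in $p$ while $\varepsilon$ decreases exponentially.

For a nonempty $Z\subseteq\mathcal Z_\Lambda$, let $a(Z)$ be the number of cells that meet $Z$. We prove by induction on $a(Z)$ that some decoupled tree with at most $a(Z)^2$ leaves is correct on the rims of all pairs in $Z$. Taking $Z=\mathcal Z_\Lambda$ then gives at most $G^2$ leaves, as required.

If $gap(Z)=0$, one leaf suffices. This includes the case $a(Z)=1$. Otherwise, lemma 3.1 supplies a reading $\varphi$ whose infimum over $Z$ is some $t_0$ and whose supremum is at least $t_0+(4K+2)\varepsilon$. Put $t_k=t_0+2k\varepsilon$ for $k=1,\dots,2K$. Classify the cells that meet $Z$ according to the values of $\varphi$ on their intersection with $Z$:

- $\lambda_k$ of them have only values $\le t_k$;
- $\rho_k$ of them have only values $>t_k$;
- $\mu_k$ of them have values of both kinds.

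The sequence $\lambda_k$ is nondecreasing and $\rho_k$ is nonincreasing. By lemma 3.2, the values on any one of these intersections differ by at most $\varepsilon$. Hence

$$\lambda_1\ge1,\qquad\rho_{2K}\ge1,\qquad\lambda_{k+1}\ge\lambda_k+\mu_k,\qquad\rho_{k-1}\ge\rho_k+\mu_k,$$

wherever the indices are in range.

We claim that $\mu_k\le Min\{\lambda_k,\rho_k\}$ for some $k$. Suppose not. If $\lambda_K\le\rho_K$, then $\lambda_k\le\rho_k$ for all $k\le K$. For these $k$ we have $\mu_k>\lambda_k$, and so $\lambda_{k+1}>2\lambda_k$. This gives $\lambda_{K+1}>2^K\ge G$, which is impossible. If $\lambda_K>\rho_K$, the same reasoning gives $\rho_{k-1}>2\rho_k$ for $K<k\le2K$. Then $\rho_K>G$, which is also impossible.

Fix such a $k$, omit it from the counts, and place the test $\varphi\le t_k$ at the root. It divides $Z$ into two nonempty sets that meet $\lambda+\mu$ and $\rho+\mu$ cells. Both numbers are less than $a(Z)=\lambda+\mu+\rho$, so the induction hypothesis applies. The total number of leaves is at most

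$$(\lambda+\mu)^2+(\rho+\mu)^2=a(Z)^2+\mu^2-2\lambda\rho\le a(Z)^2 .$$

This completes the induction. □

The tree may be very deep. The agents, however, do not have to descend it one node at a time.

**THEOREM 3.4 (COMMUNICATION).** *Suppose $A$ is rational with encoding length $L\ge N$. There is a deterministic protocol of cost $O(N\log L)$ that, for all $b\in R^m$ and $c\in R^n$, tells both agents whether $P$ and $D$ are feasible and, if they are, gives the optimal partition. The agents can then obtain the two halves of an exact strictly complementary solution without further communication.*

*Proof.* Each agent announces whether its own program is feasible. Suppose both are. Each agent privately replaces its data by a short rational vector with the same sign vector. By lemma 2.1 and (2.2), the new rim has the same optimal partition, and it is $\Lambda$-bounded for a value $\Lambda=L^{O(1)}$ fixed in advance. Take the tree of theorem 3.3.

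We apply the standard balancing argument [12, Chapter 2]. While the tree has more than one leaf, choose a node whose subtree contains between one third and two thirds of the leaves. Each agent sends one bit, stating whether its data agree with all of its own tests on the path to that node. If both agree, keep only that subtree. Otherwise, delete the subtree and replace its parent by its sibling. In either case the rim reaches the same leaf as before.

Thus two bits reduce the number of leaves by a factor of at least $3/2$. The total cost is $O(N\log(N\Lambda))=O(N\log L)$.

Once $S$ is known, the agents return to their original data. The primal agent chooses $v\ge0$ with support $S$ and $\beta(v)=b$. The dual agent chooses $w\ge0$ with support $\bar S$ and $\gamma(w)=c$. These exist by (2.2), and they form a strictly complementary solution. □

For an integer matrix with entries of magnitude at most $\Delta\ge4$, the cost is $O(N(\log N+\log\log\Delta))$. Some linear term is necessary. For $A=I$ and $c=(1,\dots,1)$, the vectors $b\in\{-1,1\}^n$ have $2^n$ different optimal partitions, so $n=N/2$ bits are needed.

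The theorem also answers the sensitivity question that was the starting point of [9].

**COROLLARY 3.5.** *Let $A$ be as in theorem 3.4. Suppose the primal agent knows $b$ and $\delta b$, the dual agent knows $c$ and $\delta c$, and $r+\theta h$ is solvable for all small $\theta>0$, where $h=(\delta b,\delta c)$. Then $O(N\log L)$ bits determine the optimal partition that holds for all sufficiently small $\theta>0$.*

*Proof.* The sign vector of $b+\theta\,\delta b$ is constant on some interval $(0,\theta_1)$, and that of $c+\theta\,\delta c$ is constant on some interval $(0,\theta_2)$. The agents run the protocol on $b+\frac12\theta_1\delta b$ and $c+\frac12\theta_2\delta c$. By lemma 2.1(1) and (2.2), the result is the optimal partition for every $\theta\in(0,Min\{\theta_1,\theta_2\})$. □

Each agent can then compute how far $\theta$ may increase before its own condition in (2.2) fails. The range of the new partition is the smaller of these two numbers.

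*Example:* The division of the data along the line of the decoupling principle is essential. Consider

$$Min\ x:\ x\ge0,\ x\ge b_1,\ x\ge b_2,$$

with $b_1,b_2>0$ held by different agents. The optimal partition reveals whether $b_1=b_2$. A deterministic protocol must produce different transcripts on the inputs $(t,t)$ and $(t',t')$ whenever $t\ne t'$. Otherwise it would produce that same transcript on $(t,t')$. Hence no finite number of bits suffices.

## 4. Relation to Search Trees for Parametric Programs.

An explicit solution of a multiparametric program is commonly evaluated by testing the parameter against a sequence of hyperplanes [19]. Call a *comparison* the evaluation of the sign of one affine function of $r$. The balancing step in theorem 3.4 does not carry over to this model, because one bit there reports on many hyperplanes at once. Instead, we combine lemmas 3.1 and 3.2 with the halving method of [13].

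**THEOREM 4.1 (COMPARISONS).** *For every real matrix $A$ and every $\Lambda$, there is a randomized procedure that uses $O(N\log^3(N\Lambda))$ comparisons and, for each $\Lambda$-bounded rim, returns the optimal partition with probability at least $9/10$. In particular, $O(N\log^3L)$ comparisons suffice for solvable programs in which $A$ and $r$ are rational with encoding lengths at most $L\ge N$.*

*Proof.* Put $\tau=1/(36N)$ and $T=4\Lambda+\lceil\log N\rceil+1$. Choose $p=O(\log(N\Lambda))$ such that $\varepsilon\le\tau/(2NT)$. Represent each cell by the pair formed from the left endpoints of its intervals. Fix a pair in $\mathcal Z_\Lambda$ whose rim is $r$, and call its cell the *true cell*.

We maintain a collection $\mathcal A$ of cells that contains the true cell, starting with all $G$ cells. Each phase either finds the partition or removes at least half of $\mathcal A$.

A phase begins with a calculation that does not involve $r$. Let $Z_0$ be the union of the cells in $\mathcal A$. Given a nonempty $Z_t$ with $t<T$, do the following.

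- For each reading $\varphi$ of $Z_t$, let $a_\varphi$ be a median of its values at the representatives of all cells in $\mathcal A$.
- Let $Z_{t+1}$ be the union of those cells of $Z_t$ whose representatives satisfy $|\varphi-a_\varphi|\le\tau+\varepsilon$ for all these readings.

By lemma 3.2, every reading of $Z_t$ varies on $Z_{t+1}$ by at most $2(\tau+2\varepsilon)\le1/(6N)$. By lemma 3.1, the gap is at least halved at each step. Since $N4^\Lambda2^{-T}<4^{-\Lambda}$, the last set constructed is empty or has gap zero.

List the affine functions $\varphi-a_\varphi$ in order of construction as $f_1,\dots,f_J$, where $J\le NT$. Lemma 3.2 and induction on $t$ show that the true cell lies in $Z_t$ whenever $|f_j(r)|\le\tau$ for all functions constructed from $Z_0,\dots,Z_{t-1}$. This has two consequences.

(a) If $|f_j(r)|\le\tau$ for all $j$, the last set contains the true cell and has gap zero. Its partition is the answer.

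(b) Suppose $|f_i(r)|\le\tau$ for all $i<j$, and $|f_j(r)|>\varepsilon$. Then the true cell lies in the set from which $f_j$ was constructed. By lemma 3.2, $f_j$ has the same nonzero sign at its representative as at $r$. Because $a_\varphi$ is a median, at most half of the representatives of $\mathcal A$ have that sign. We keep only their cells.

It remains to reach (a) or (b) with few comparisons. To *probe* an index $k$, form $R$ independent sums

$$\sum_{j\le k}\xi_jf_j(r),\qquad \xi_j\in\{-1,1\}\text{ independent and uniform}.$$

The probe *passes* if all these sums have magnitude at most $\tau$. This takes $2R$ comparisons. If $|f_j(r)|>\tau$ for some $j\le k$, then for any values of the other signs, at least one value of $\xi_j$ makes the magnitude exceed $\tau$. In that situation a pass, which we call *misleading*, has probability at most $2^{-R}$.

Assume that no pass is misleading. If the probe of $J$ passes, (a) applies. Otherwise, bisection finds $k$ such that the probe of $k$ failed and that of $k-1$ passed, where the index $0$ always passes.

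Take a sum of magnitude greater than $\tau$ from the failed probe, and split its terms into two halves. One half has magnitude greater than $\tau/2$, and $O(1)$ comparisons identify such a half. After at most $\lceil\log J\rceil$ splits, we have an index $j\le k$ with

$$|f_j(r)|>\tau/(2J)\ge\varepsilon.$$

Every $i<j$ satisfies $i\le k-1$, and hence $|f_i(r)|\le\tau$. So (b) applies.

There are at most $1+\log G=O(N\log(N\Lambda))$ phases, each with $O(\log(N\Lambda))$ probes. We stop after this many phases in any event. A suitable $R=O(\log(N\Lambda))$ makes the probability of any misleading pass less than $1/10$. Multiplying the three bounds gives the number of comparisons. The last assertion follows from lemma 2.1(3). □

The example $A=I$ shows that $\Omega(N)$ comparisons can be necessary. Unlike the point location methods of [15, 11], theorem 4.1 needs a bound on $\Lambda$, but it depends only on the logarithm of that bound.

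For rational data, randomization also overcomes the obstacle in the example of section 3.

**COROLLARY 4.2.** *Suppose $A$ and a solvable rim $r$ are rational with encoding lengths at most $L\ge N$. Let $A$ be known to two agents, and let the entries of $r$ be divided between them in any fixed way. With shared random bits, they can find the optimal partition with probability at least $2/3$ by exchanging $O(N\log^4L)$ bits.*

*Proof.* The envelopes and representatives in theorem 4.1 are dyadic rationals with $L^{O(1)}$ bits. The readings and medians can therefore be chosen with encoding length $L^{O(1)}$. Each comparison then asks which of two rationals of that length, one held by each agent, is larger. After multiplication by a sufficiently large common power of 2 and rounding down, this is a comparison of integers with $L^{O(1)}$ bits.

Two $k$-bit integers can be compared with error probability $\eta$ using $O(\log(k/\eta))$ bits [16]. Take $\eta$ to be a sufficiently small inverse power of $L$. □

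## 5. The Need for Interaction.

Theorem 3.6(3) of [9] proposes to obtain the new partition in corollary 3.5 from two independent problems. The active columns are taken from $Min\{(\delta c)x\}$ over the primal optimality region, and the active rows from $Max\{\pi(\delta b)\}$ over the dual optimality region. As stated there, this needs an additional hypothesis.

*Example:* Take $A=[1]$, $r=(0,0)$ and $h=(1,1)$. The optimality regions are $[0,\infty)$ and $\{0\}$. The two differential programs have the unique solutions $x=0$ and $\pi=0$. Yet for every $\theta>0$, the unique solution for $r+\theta h$ is $x=\pi=\theta$.

We show that no other short, independent summaries can work in general. Since $0+\theta h$ has the same optimal partition as $h$, it is enough to prove a lower bound for the problem of theorem 3.4.

We use *pointer chasing* [17]. The primal agent has a map $F_1$ from a set of $H$ elements to itself, and the dual agent has another such map, $F_2$. Starting from a fixed element, the maps are applied alternately, $F_1$ first, for $k$ steps. Mao, Yang and Zhang [14] proved the following. A protocol with at most $k-1$ messages, the first from the holder of $F_1$, that finds the parity of the final element with probability at least $2/3$ on uniformly random maps must send $\Omega(H/k)$ bits.

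The next lemma stores nearly $\ell^2$ pointers in $\ell$ entries of $b$ or $c$, and follows one pointer with only $O(\ell)$ rows and columns.

**LEMMA 5.1.** *Let $k\ge1$, and let $\ell\ge4$ be a power of 2. There are an integer $H=\Omega(\ell^2/\log\ell)$ and a rational matrix, with $O(k\ell)$ rows and columns and $O(\ell)$ bits per entry, having the following property. The agents can choose $b$ from $F_1$ alone and $c$ from $F_2$ alone so that $(b,c)$ is solvable and its optimal partition reveals the element reached after $k$ steps.*

*Proof.* Divide an $\ell$-bit word into fields of $2\log\ell$ bits. Use the largest number of fields that is a power of 2, and let $H$ be $\ell$ times that number. Then $H=\Omega(\ell^2/\log\ell)$ and $H\le\ell^2$, so each map fits into $\ell$ words. Regard the words as multiples of $2^{-\ell}$ in $[0,1)$. Denote them by $\alpha_1,\dots,\alpha_\ell$ for $F_1$ and by $\omega_1,\dots,\omega_\ell$ for $F_2$.

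We build the program in *stages*. All variables lie in $[0,1]$, and the constraints of a stage may involve earlier variables. Each stage will have a unique optimum when the earlier variables are fixed at their own optimal values.

Impose all the constraints together, write every objective as a minimization, and give stage $t$ the weight $\eta^t$. The stagewise solution is the unique lexicographic optimum over the resulting polytope. It is therefore the unique optimum for small $\eta>0$. There are finitely many pairs of maps, so one $\eta$ serves for all. We need four kinds of stages.

(1) *Logic.* Maximizing $z$ subject to $z\le z_1$ and $z\le z_2$ computes the conjunction of two bits. The equation $z=1-z_1$ computes a negation. With $O(\ell)$ such gates, the bits of the current element give the unit vector $u\in\{0,1\}^\ell$ that selects its word. Another $O(\ell)$ gates select the proper field from the bits of a word.

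(2) *Fetching from $b$.* Maximize $y=\sum_jy_j$ subject to $y_j\le u_j$ and $y_j\le\alpha_j$. The optimal $y$ is the selected word, and the $\alpha_j$ occur only as right-hand sides.

(3) *Fetching from $c$.* Again let $y=\sum_jy_j$, and solve

$$Min\ \ y-\sum_{i=1}^\ell4^{-i}g_i-2\sum_j\omega_jy_j:\qquad y_j\le u_j,\quad g_0=y,\quad g_i\le2g_{i-1},\quad g_i\le2-2g_{i-1}.$$

The $\omega_j$ occur only as costs. Fix $y$, and let $W_i(g)$ be the greatest value of $\sum_{i'>i}4^{-i'}g_{i'}$ when $g_i=g$. Thus $W_\ell=0$.

Suppose $W_i$ has a Lipschitz constant less than $4^{-i}$. Then $4^{-i}g+W_i(g)$ is strictly increasing, so the unique best choice is $g_i=Min\{2g_{i-1},\,2-2g_{i-1}\}$. It follows that $W_{i-1}$ has a Lipschitz constant less than $4^{-(i-1)}$. By induction, every $g_i$ takes this value.

With these values, $y-\sum_i4^{-i}g_i$ is the piecewise linear interpolant of $y^2$ at the multiples of $2^{-\ell}$, as in Yarotsky [22]. If $\omega$ is the selected word, the objective therefore interpolates $(y-\omega)^2-\omega^2$. Its unique minimum is at $y=\omega$.

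(4) *Reading the bits of $y$.* Suppose $z_1,\dots,z_{i-1}$ are the leading bits of $y$. First minimize $z'\ge0$ subject to

$$z'\ge y-\sum_{i'<i}2^{-i'}z_{i'}-2^{-i}+2^{-\ell}.$$

Then maximize $z_i\le1$ subject to $z_i\le2^\ell z'$. Since $y$ is a multiple of $2^{-\ell}$, the result is the next bit.

One step of pointer chasing thus takes $O(\ell)$ variables and constraints. Repeat the construction $k$ times, and write each equation as two inequalities to obtain the form $P$. Each bit of the final element is a variable whose unique optimal value is 0 or 1, so the optimal partition reveals it. □

**THEOREM 5.2 (INTERACTION).** *For all sufficiently large $n$ and every integer $q$ with $1\le q\le\sqrt n$, there is a rational $n\times n$ matrix of encoding length $n^{O(1)}$ with the following property. Every protocol with at most $q$ messages that gives one of the agents the optimal partition, with probability at least $2/3$ for each solvable rim, has cost*

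$$\Omega\!\left(\frac{n^2}{q^3\log n}\right).$$

*Proof.* Apply lemma 5.1 with $k=q+3$ and the largest $\ell$ for which the matrix has at most $n$ rows and $n$ columns. Then $\ell=\Omega(n/q)$. Pad the matrix with zeros, using right-hand sides $-1$ and costs $1$ for the added rows and columns.

A protocol for the optimal partition now solves pointer chasing. We may have to add an empty first message and a final one-bit message, which makes at most $k-1$ messages. By [14], the cost is $\Omega(H/k)=\Omega(n^2/(q^3\log n))$. □

For these same matrices, theorem 3.4 gives $O(n\log n)$ bits when interaction is unrestricted. Taking $q=2$ shows that independent summaries of $\delta b$ and $\delta c$ can require $\Omega(n^2/\log n)$ bits. More generally, a cost of $n$ times a power of $\log n$ for all matrices of polynomial encoding length requires at least $n^{1/3-o(1)}$ messages.

## 6. Summary.

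The results, and their limits, are as follows.

- For a rational matrix of encoding length $L$ and arbitrary real rim data, the holders of $b$ and $c$ can find the optimal partition deterministically with $O((m+n)\log L)$ bits. The same bound gives the new partition in any admissible rim direction.
- When the rim data are also rational with encoding length at most $L$, a randomized search finds the partition with $O((m+n)\log^3L)$ linear comparisons.
- Checking a partition decouples completely, but finding one does not. With a constant number of messages, $\Omega(n^2/\log n)$ bits can be necessary for an $n\times n$ matrix.
- We do not know whether a nearly linear bound holds for every real matrix, whether $m+n$ can be replaced by $Min\{m,n\}$ up to logarithmic factors, or whether the protocol can be carried out in polynomial time.
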